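# AdaSAM Can Stall: The Exact Error Floor of Sharpness-Aware Minimization with Adaptive Learning Rate and Momentum on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware minimization (SAM) is often run with an adaptive learning rate and momentum. The convergence bound of Sun et al. for this combination, AdaSAM, contains a term that depends on the perturbation radius $\rho$ and does not decay with the number of iterations. We determine how far this term can be reduced on $L$-smooth, $\mu$-strongly convex losses with exact gradients. In this setting SAM and AMSGrad each converge. We show that their combination need not. As the learning rate tends to zero, the worst-case limiting gradient norm of AdaSAM is exactly

$$L\rho\,\frac{(1+\tau)(1-2\tau-\tau^2)_+}{3+\tau},\qquad \tau=\sqrt{\mu/L},$$

whatever the momentum parameters and the stabilizing constant. This floor is positive precisely when $L/\mu>3+2\sqrt2$, and it tends to $L\rho/3$ as the condition number grows. The lower bound holds at every iterate, for an open set of initial points and all sufficiently small learning-rate schedules. A matching upper bound holds for the time average. The threshold $3+2\sqrt2$ is already sharp in dimension two.

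## I. Introduction

Sharpness-aware minimization (SAM) [1] updates a model with the gradient taken at a nearby point of higher loss. It is a common tool for improving generalization, and for transformers it is usually placed on top of an adaptive optimizer.

Sun et al. [2] analyzed the combination of SAM and AMSGrad [3] under the name AdaSAM. Their bound on the mean squared gradient norm contains the term $45G_\infty L^2\rho^2/\epsilon$, where $G_\infty$ bounds the gradient entries and $\epsilon$ is the stabilizing constant. They obtain the rate $O(1/\sqrt{bT})$, for batch size $b$ and $T$ iterations, by letting $\rho$ shrink with $T$.

However, the radius is normally fixed in practice, so one would like to know when this term can be removed. For plain SAM, Si and Yun [4] showed that a term of order $\rho^2$ is needed under nonconvexity or gradient noise. They also showed that it disappears on smooth strongly convex losses with exact gradients. AMSGrad converges on those losses too, which suggests that AdaSAM should.

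In this paper, we show that it need not, and we compute the worst-case error exactly. SAM perturbs in the Euclidean geometry, while AMSGrad descends in a geometry set by the largest gradients it has seen. We construct a loss on which the early iterations make one block of coordinates permanently slow. The other block then circulates at a fixed distance from the minimizer. Along this circuit the SAM gradient almost vanishes in the fast block and averages to zero in the slow block.

Our contributions are the following.

- We prove a lower bound for AdaSAM that uses no nonconvexity, no noise and no large learning rate. To our knowledge, it is the first example in which adding an adaptive learning rate destroys the convergence of SAM.
- We prove an upper bound with the same constant at every condition number. The resulting floor does not involve $G_\infty$, $\epsilon$ or the dimension.
- We give a smooth two-dimensional counterexample for every $L/\mu>3+2\sqrt2$. At and below this value, AdaSAM converges with any fixed radius.

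## II. Preliminary and Related Work

This section fixes the setting and reviews the work closest to ours.

### A. Problem Setup

We consider $\min_{x\in\mathbb R^d}f(x)$. For $0<\mu<L$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Write $x^*$ for the minimizer and $f^*=f(x^*)$. The *SAM gradient* is

$$F(x)=\nabla f\Big(x+\rho\frac{\nabla f(x)}{\|\nabla f(x)\|}\Big),\qquad F(x^*)=0 .$$

Since $\|\nabla f(x)\|\ge\mu\|x-x^*\|$, the map $F$ is Lipschitz outside any ball centered at $x^*$. We put

$$\tau=\sqrt{\mu/L},\qquad \theta=1-2\tau-\tau^2,\qquad a_\star=L\rho\,\frac{(1+\tau)\max\{\theta,0\}}{3+\tau}. \tag{1}$$

Thus $a_\star>0$ if and only if $L/\mu>3+2\sqrt2$.

*Notations.* Norms and inner products are Euclidean, or Frobenius for matrices. The symbol $\odot$ is the entrywise product, and $\|x\|_\eta^2=\sum_j\eta_jx_j^2$. We write $e_1=(1,0)$, and $\Pi_c=I-cc^\top$ for a unit vector $c$. Projection onto a convex set $\mathcal C$ is $\operatorname{proj}_{\mathcal C}$.

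### B. Related Work

*Sharpness-aware minimization.* The closest result is that of Si and Yun [4]. They prove that deterministic SAM reaches a function gap $\tilde O(1/T^2)$ on $\mathcal F_{\mu,L}$ for every $\rho$. Their nonconvergence examples are nonconvex, nonsmooth or stochastic. On convex quadratics, SAM oscillates around the minimizer [5], and recent papers [6], [7] use such oscillations to exhibit stationarity floors. Those floors vanish as the learning rate tends to zero, whereas ours does not. Park et al. [8] show that the SAM gradient can vanish at nonstationary points, and that convexity rules this out. Our construction uses points where only one block of it vanishes.

*Adaptive optimizer.* AMSGrad [3] repairs the nonconvergence of Adam by keeping a running maximum of the second-moment estimate. In our examples this maximum is what sustains the failure. Besides [2], guarantees for adaptive or preconditioned forms of SAM appear in [9], [10], where the radius is adapted or shrinks with the horizon. Singh et al. [11] point out the mismatch between the perturbation geometry and the Adam geometry, in a study of which kind of sharpness SAM reduces.

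*Momentum acceleration and worst-case analysis.* Goujaud, Taylor and Dieuleveut [12] make the heavy-ball method cycle on functions built from the squared distance to a polygon. We borrow this form of function. Our upper bound combines interpolation inequalities in the manner of performance estimation [13], and it treats momentum by the summation device of Alacaoglu et al. [14]. Comparing an adaptive method with a differential equation is standard; see [15]. The number $3+2\sqrt2$ is classical in matrix analysis, as the largest common condition number of $A,B\succ0$ that guarantees $AB+BA\succeq0$ [16].

## III. Methodology

We recall the algorithm, state the two bounds, and then outline their proofs.

### A. AdaSAM Algorithm

**Algorithm 1** (AdaSAM [2] with exact gradients). The inputs are $x_0$, constants $\rho,\epsilon>0$, parameters $\beta_1,\beta_2\in[0,1)$ and learning rates $\gamma_t>0$. Set $m_{-1}=v_{-1}=0$ and $\hat v_{-1}=\epsilon^2\mathbf 1$. For $t=0,1,\dots$, compute

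$$\begin{aligned}
g_t&=F(x_t), & m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t,\quad & \hat v_t&=\max(\hat v_{t-1},v_t),\\
\eta_t&=1/\sqrt{\hat v_t}, & x_{t+1}&=x_t-\gamma_t\,m_t\odot\eta_t .
\end{aligned}$$

**Remark 1.** If $f(x)=L\rho^2\tilde f(x/\rho)$, then $x_t/\rho$ follows AdaSAM on $\tilde f$ with radius $1$, constant $\epsilon/(L\rho)$ and learning rates $\gamma_t/\rho$. We use this rescaling freely in the proofs.

### B. Convergence Analysis

**Assumption 1 (Smoothness and strong convexity).** $f\in\mathcal F_{\mu,L}$.

**Assumption 2 (Exact gradients).** Both gradients in each iteration are computed without noise, as in Algorithm 1.

The difficulty can be seen from the choice of Lyapunov function. Convexity gives $\langle\nabla f,F\rangle\ge\|\nabla f\|^2$, so $-F$ is a descent direction for $f$. A preconditioner can destroy this property. The remaining candidate is the weighted distance $\|x-x^*\|_{1/\eta}^2$, whose rate of change is $-2\langle F(x),x-x^*\rangle$ for every fixed $\eta$. This rate is negative whenever $\|\nabla f(x)\|>a_\star$. Our main theorem shows that no other argument can give a smaller threshold.

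**Theorem 1 (Lower bound).** Let $L/\mu>3+2\sqrt2$, let $\rho,\epsilon>0$, and let $0<a<a_\star$. There are a dimension $d$, a function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^d$ and a point $\bar x$ with the following property. For all $\beta_1,\beta_2\in[0,1)$ there is $\bar\gamma>0$ such that, whenever $\|x_0-\bar x\|\le\bar\gamma$ and $\sup_t\gamma_t\le\bar\gamma$, Algorithm 1 satisfies

$$\|\nabla f(x_t)\|\ge a\qquad\text{for every }t\ge0 .$$

For the upper bound, choose $H\ge f(x_0)-f^*$ so large that $G=\sqrt{2LH}+L\rho+\epsilon$ satisfies $\mu H/G\ge2L^2\rho^2/\epsilon$. Put $\bar R=\sqrt{2H/\mu}$.

**Theorem 2 (Upper bound).** Under Assumptions 1 and 2, let $\gamma_t=\gamma\le(1-\beta_1)\epsilon\rho/G$, and put

$$E_T=L\Big(\frac{dG\bar R^2}{2\gamma T}+\frac{G\bar R}{(1-\beta_1)T}+\frac{\gamma G^2}{(1-\beta_1)\epsilon}\Big).$$

Then

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le73a_\star^2+16E_T . \tag{2}$$

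If $a_\star>0$, then also

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|\le a_\star+\frac{E_T}{a_\star}. \tag{3}$$

The two theorems give the next statement directly.

**Corollary 1 (Exact error floor).** Fix $\mu,L,\rho,\epsilon,\beta_1,\beta_2$. With suprema over all $d$, all $f\in\mathcal F_{\mu,L}$ and all $x_0$,

$$\sup\ \liminf_{\gamma\to0}\ \inf_t\|\nabla f(x_t)\|
=\sup\ \limsup_{\gamma\to0}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\|\nabla f(x_t)\|=a_\star .$$

If $L/\mu\le3+2\sqrt2$, the choice $\gamma=\Theta(1/\sqrt T)$ gives mean squared gradient norm $O(1/\sqrt T)$ at any fixed radius.

| $L/\mu$ | $\le3+2\sqrt2$ | $9$ | $25$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|
| $a_\star/(L\rho)$ | $0$ | $0.089$ | $0.210$ | $0.280$ | $1/3$ |

**Remark 2.** Three consequences are worth recording.

- In this setting the radius term of [2, Theorem 1] can be lowered to $73a_\star^2$, and it cannot be lowered below $a_\star^2$. A larger batch does not help, because all sample losses may be taken equal to $f$.
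- The lower bound survives the bounded-gradient assumption of [2]. All queried points lie in a bounded set. For large $G'$, the function $\min_z\{f(z)+G'\|x-z\|\}$ agrees with $f$ near that set, and it is convex, $L$-smooth and $G'$-Lipschitz.
- The failure is invisible on quadratics. If $f=\frac12x^\top Ax$, then $L\langle F(x),x\rangle=L(x^\top Ax+\rho\|Ax\|)\ge\|\nabla f(x)\|^2$, so (4) below leaves no floor. The same argument covers every $f\in\mathcal F_{\mu,L}$ when the perturbation is switched off.

### C. Proof Sketch

Complete proofs are in the Appendix. For Theorem 2, we show that the iterates stay bounded and that

$$\frac LT\sum_{t<T}\langle F(x_t),x_t-x^*\rangle\le E_T. \tag{4}$$

A sum-of-squares identity involving $x^*$, $x_t$ and the perturbed point then bounds each summand from below (Lemma 1).

For Theorem 1, we start from a planar configuration in which that bound is tight. It has $x-x^*$ along the first axis and $F(x)$ along the second. If the second coordinate were frozen, this point would be an equilibrium. AMSGrad can only make a coordinate slow, so the push on it must be cancelled over time.

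We therefore place a copy of the plane along each point of a closed curve with mean zero on a high-dimensional sphere. The copies fit into one strongly convex function because no two points of the curve have a noticeably negative inner product. A small perturbation of the loss then drives the iterates stably around the curve (Lemma 2). Finally, we choose the initial point so that AMSGrad itself generates the required learning rates (Lemma 3).

## IV. A Planar Example

The construction for Theorem 1 uses many dimensions in order to reach the exact constant. Nonconvergence itself needs only two.

Call a compact set $K$ a *trap* for a flow $\phi_s$ on $\mathbb R^d\setminus\{x^*\}$ if $\phi_{s_1}(K)\subset\operatorname{int}K$ for some $s_1>0$. We then write $K^+=\phi_{[0,s_1]}(K)$.

**Theorem 3.** Let $L/\mu>3+2\sqrt2$ and $\rho,\epsilon>0$. The conclusion of Theorem 1 holds for some $a>0$ with $d=2$ and $f\in C^\infty$.

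*Proof.* Take $\rho=1$. Choose $\lambda>0$ and $\xi>1$ so that the eigenvalues $\lambda(2\pm\sqrt{1+\xi^2})$ of

$$A_\pm=\lambda\begin{pmatrix}1&\pm\xi\\ \pm\xi&3\end{pmatrix}$$

lie in $(\mu,L)$. This is possible because their ratio tends to $3+2\sqrt2$ as $\xi\to1$.

Let $S(\cdot)$ be a smooth path in $\operatorname{conv}\{A_+,A_-,2\lambda I\}$ that equals $A_+$ on $(-\infty,-2]$, $A_-$ on $[-1,1]$ and $2\lambda I$ on $[2,\infty)$. Define

$$f(x)=\tfrac12x^\top S(\nu\log\|x\|)\,x,\qquad f(0)=0 .$$

Its Hessian is $S(\nu\log\|x\|)+O(\nu)$ uniformly in $x$. Hence $f\in\mathcal F_{\mu,L}$ for small $\nu>0$.

*Near the origin*, $F(x)=A_-x+A_-A_+x/\|A_+x\|$. Put $P=\operatorname{diag}(1,\omega)$. Since $(A_-A_+)_{11}=\lambda^2(1-\xi^2)<0$, the matrix $-PA_-A_+$ has positive trace and determinant for small $\omega\in(0,1)$. Its eigenvalues thus have positive real parts, and Lyapunov's equation gives $Q\succ0$ with $-x^\top QPA_-A_+x=\|x\|^2$. Along $\dot x=-PF(x)$,

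$$\frac{d}{ds}\,\tfrac12x^\top Qx=\frac{\|x\|^2}{\|A_+x\|}+O(\|x\|^2)>0\qquad\text{for small }x\ne0 .$$

*Far from the origin*, say for $\|x\|\ge R_0$ with $R_0\ge1/\omega$, we have $F(x)=2\lambda(x+u)$, where $u=x/\|x\|$. There $x^\top P^{-1}x$ decreases at a rate bounded away from zero. For small $\delta>0$, the field therefore points strictly inward on both boundary curves of

$$K=\{x:\ x^\top Qx\ge\delta,\ \ x^\top P^{-1}x\le R_0^2/\omega\}.$$

So $K$ is a trap with $K^+=K$.

Let $\bar x=M(\omega,1)$. For large $M$, both entries of $F(\bar x)$ exceed $\epsilon$ and $\max_K\|F\|$. Their ratio is $\omega$, so the flow of Lemma 3 is $\dot x=-PF(x)$ up to a constant change of time.

Until the orbit of $\bar x$ enters $K$, it obeys $\dot x=-\kappa Px$ with a scalar $\kappa(x)>0$, and its entries stay positive. During this time $\dot u_j\le\kappa u_j$ and $\dot x_j\le-\kappa\omega\|x\|u_j\le-\kappa u_j$. Hence both entries of $F$ are nonincreasing. Lemma 3 now keeps all iterates a fixed distance from the origin. ∎

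## V. Conclusion

We have determined the error floor of fixed-radius AdaSAM on smooth strongly convex losses with exact gradients. It is given by (1) and is positive above condition number $3+2\sqrt2$, although SAM and AMSGrad have no floor separately.

The constant is exact for the best iterate and for the mean gradient norm. For the mean squared norm it is determined within a factor of $73$. The examples are worst-case constructions, and we have not optimized their dimension, their initial distance or the threshold $\bar\gamma$. The exact floor in a fixed dimension, and the floor without the running maximum, remain open.

## Appendix: Proof of the Main Results

The proofs use three lemmas, which are stated and proved in Part C.

### A. Proof of Theorem 1

By continuity of (1), choose $\mu<\mu_0<L_0<L$ such that the floor for $(\mu_0,L_0)$ still exceeds $a$. Rescale so that $L_0=\rho=1$. In this proof $\tau$, $\theta$ and $a_\star$ refer to $(\mu_0,L_0)$. Thus $\mu_0=\tau^2$, $0<\theta<1$ and $a_\star>a$.

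Fix $L_1\in(1,L)$ and put $\Lambda=L_1-\mu_0$. For a compact convex set $\mathcal C\ni0$, define

$$f_{\mathcal C}(x)=\frac{L_1}2\|x\|^2-\frac1{2\Lambda}\operatorname{dist}(\Lambda x,\mathcal C)^2,
\qquad\nabla f_{\mathcal C}(x)=\mu_0x+\operatorname{proj}_{\mathcal C}(\Lambda x).$$

Projections are monotone and nonexpansive. So $f_{\mathcal C}\in\mathcal F_{\mu_0,L_1}$, and its minimizer is $0$.

**Step 1: a planar function.** Let $u$ be the unit vector with positive entries and $\frac{u_2}{u_1}=\frac{1-\tau}{1+\tau}\sqrt{\frac{2+\tau}{\tau}}$. Put

$$r=\frac{2\theta u_1}{\tau(3+\tau)},\quad \mathsf x=(r,0),\quad \mathsf g=a_\star u,\quad \mathsf y=\mathsf x+u,\quad \mathsf h=\Big(0,\frac{2u_2}{3+\tau}\Big).$$

With $\alpha_1=\frac{(1-\tau)u_1}{3+\tau}$ and $\alpha_2=\frac{(1+\tau)u_2}{3+\tau}$, substitution gives

$$\begin{aligned}
p_x&:=\mathsf g-\mu_0\mathsf x=\theta(\alpha_1,\alpha_2), & \mathsf x-\mathsf g&=\theta(\alpha_2^2/\alpha_1,\,-\alpha_2),\\
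p_y&:=\mathsf h-\mu_0\mathsf y=p_x+(-\alpha_1,\alpha_2),\quad & \mathsf y-\mathsf h&=(\alpha_2^2/\alpha_1,\ \alpha_2).
\end{aligned}$$

The inner products of $\mathsf x-\mathsf g$ with $p_x$ and $p_x-p_y$ are $0$ and $2\theta\alpha_2^2$. Those of $\mathsf y-\mathsf h$ with $p_y$ and $p_y-p_x$ are $2\theta\alpha_2^2$ and $0$. The corresponding inner products of $\mathsf x$, and of $\mathsf y=(\mathsf y-\mathsf h)+\mathsf h$, are all positive. Therefore $q_x=L_1\mathsf x-\mathsf g$ and $q_y=L_1\mathsf y-\mathsf h$ satisfy

$$\langle q_x,p_x\rangle>\max\{0,\langle q_x,p_y\rangle\},\qquad
\langle q_y,p_y\rangle>\max\{0,\langle q_y,p_x\rangle\}.$$

Let $\mathcal P=\operatorname{conv}\{p_x,p_y,-\zeta p_x,-\zeta p_y\}$. For small $\zeta\in(0,1)$, the following hold.

- Over $\mathcal P$, the point $p_x$ uniquely maximizes both $\langle q_x,\cdot\rangle$ and the first coordinate.
- Over $\mathcal P$, the point $p_y$ uniquely maximizes $\langle q_y,\cdot\rangle$ and minimizes the first coordinate.
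- We have $s\mathcal P\subset\mathcal P$ for all $s\in[-\zeta,1]$.

Let $\varphi=f_{\mathcal P}$. Write $y(z)=z+\nabla\varphi(z)/\|\nabla\varphi(z)\|$ and $\mathsf F(z)=\nabla\varphi(y(z))$. Since $\Lambda\mathsf x=p_x+q_x$ and $\Lambda\mathsf y=p_y+q_y$, the projection $\operatorname{proj}_{\mathcal P}(\Lambda z)$ equals $p_x$ near $z=\mathsf x$ and $p_y$ near $z=\mathsf y$. In particular,

$$\nabla\varphi(\mathsf x)=\mathsf g,\qquad y(\mathsf x)=\mathsf y,\qquad \mathsf F(\mathsf x)=\mathsf h .$$

If $R\ge r$ or $R$ is near $r$, then $\nabla\varphi(Re_1)=\mu_0Re_1+p_x$. So $y_1(Re_1)-R$ increases with $R$. Since $p_y$ minimizes the first coordinate, we also have $\mathsf F_1(z)\ge\mu_0(y_1(z)-\mathsf y_1)$, with equality near $\mathsf x$. Hence

$$\mathsf F_1(Re_1)\ge\mu_0(R-r)\ \text{ for }R\ge r,\qquad \mathsf F_1(Re_1)<0\ \text{ for }R\text{ slightly below }r. \tag{5}$$

**Step 2: a planar orbit arriving from far away.** Let $\mathcal W=\{z:z_1\ge r+1,\ 0\le z_2\le\delta_0z_1\}$. For small $\delta_0>0$ and $z\in\mathcal W$, both $q_x$ and $z-\mathsf x$ lie in the normal cone of $\mathcal P$ at $p_x$. Thus $\nabla\varphi(z)=\mu_0z+p_x$ on $\mathcal W$. It follows that $\|\nabla\varphi(z)\|\ge a_\star$ and that $y(z)>z$ entrywise.

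After decreasing $\delta_0$, there are constants $C_1,C_2>0$ with

$$\mathsf F_1(z)\ge C_1z_1,\qquad \mu_0z_2<\mathsf F_2(z)\le C_2z_1\qquad(z\in\mathcal W). \tag{6}$$

The bounds involving $C_1$ and $C_2$ follow from (5) and the Lipschitz continuity of $\mathsf F$. For the remaining one, it suffices to show that $p=\operatorname{proj}_{\mathcal P}(\Lambda y(z))$ has $p_2>0$. Suppose $p_2\le0$. Then $\Lambda y(z)-p$ has positive entries, because $\Lambda r>(p_x)_1\ge p_1$. The vector $p_x-p$ is nonnegative and nonzero. This contradicts the projection inequality $\langle\Lambda y(z)-p,\,p_x-p\rangle\le0$.

Now consider $\dot z=-\operatorname{diag}(1,\omega)\mathsf F(z)$ with $0<\omega<\delta_0C_1/C_2$. By (6), the reversed field points strictly into $\mathcal W$ on each side. So the backward orbit of $(r+1,0)$ stays in $\mathcal W$. Along it $z_2$ becomes positive and then grows at least exponentially, so $\mathsf F_2\to\infty$.

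**Step 3: lifting to matrices.** Apply Lemma 2 with this $\zeta$ to obtain $n$, $\Gamma$, $c_0$, $V$ and $\mathcal O$. Let $\Sigma$ be a compact neighborhood of $\Gamma$ in the unit sphere on which all inner products are at least $-\zeta$. We work with matrices $X\in\mathbb R^{2\times n}$, with rows $X_1,X_2$, and set

$$\mathcal C=\operatorname{conv}\{pc^\top:\ p\in\mathcal P,\ c\in\Sigma\}.$$

Let $F^0$ be the SAM gradient of $f_{\mathcal C}$. For $z\in\mathbb R^2$ and $c\in\Sigma$,

$$\nabla f_{\mathcal C}(zc^\top)=\nabla\varphi(z)c^\top,\qquad F^0(zc^\top)=\mathsf F(z)c^\top . \tag{7}$$

To see this, let $p=\operatorname{proj}_{\mathcal P}(\Lambda z)$. For $\tilde p\in\mathcal P$ and $\tilde c\in\Sigma$ we have $\langle c,\tilde c\rangle\tilde p\in\mathcal P$, and so

$$\langle(\Lambda z-p)c^\top,\ \tilde p\tilde c^\top-pc^\top\rangle=\langle\Lambda z-p,\ \langle c,\tilde c\rangle\tilde p-p\rangle\le0 .$$

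Thus $pc^\top=\operatorname{proj}_{\mathcal C}(\Lambda zc^\top)$, which gives (7).

We also need the gradient slightly off these planes. Let $(z,p,q)$ be $(\mathsf x,p_x,q_x)$ or $(\mathsf y,p_y,q_y)$. For $X$ near $zc^\top$ with $c\in\Gamma$, we claim that

$$\nabla f_{\mathcal C}(X)=S_p(X)X,\qquad S_p(X)=\mu_0I+\frac{pp^\top}{\|X^\top p\|}\succ0 . \tag{8}$$

Put $\hat c=X^\top p/\|X^\top p\|$ and $Z=\Lambda X-p\hat c^\top$. Since $\langle z,p\rangle>0$, the vector $\hat c$ is near $c$ and lies in $\Sigma$, and $Z$ is near $qc^\top$. It suffices to show that $p\hat c^\top$ maximizes $\langle Z,\cdot\rangle$ over $\mathcal C$.

The vector $Z^\top p$ is a multiple of $\hat c$, and the multiple is positive because $\langle q,p\rangle>0$. So $\langle Z,p\tilde c^\top\rangle\le\langle Z,p\hat c^\top\rangle$ for all unit vectors $\tilde c$. If $\tilde p$ is one of the other three generators of $\mathcal P$ and $\tilde c\in\Sigma$, then $\langle c,\tilde c\rangle\tilde p\in\mathcal P\setminus\{p\}$. Hence $\langle qc^\top,\tilde p\tilde c^\top\rangle<\langle q,p\rangle$. By compactness, this strict inequality persists for nearby $X$. This proves (8).

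Consequently, for $X$ near $\{\mathsf xc^\top:c\in\Gamma\}$, with perturbed point $Y$,

$$F^0(X)=M(X)X,\qquad M(X)=S_{p_y}(Y)\Big(I+\frac{S_{p_x}(X)}{\|\nabla f_{\mathcal C}(X)\|}\Big). \tag{9}$$

The $2\times2$ matrix $M(X)$ is smooth in $X$. Its value $M^0$ at $\mathsf xc^\top$ does not depend on $c$. Since $M^0\mathsf x=\mathsf h$ and $\det M^0>0$,

$$M^0=\begin{pmatrix}0&-b_1\\ b_2&*\end{pmatrix}\qquad\text{with }b_1,b_2>0 .$$

**Step 4: a trap.** The compact set $\mathcal Y=\{\mathsf yc^\top:c\in\Gamma\}$ is disjoint from the closed set

$$\{0\}\ \cup\ \{\mathsf xc^\top:c\in\Gamma\}\ \cup\ \{zc_0^\top:z\in\mathcal W\cup y(\mathcal W)\}. \tag{10}$$

Indeed, $\mathsf y_2>0$ and $-c_0\notin\Gamma$. Also $\mathsf y\notin\mathcal W$, since the projection there is $p_x$. Finally $\mathsf y\notin y(\mathcal W)$, by (6) and $\mathsf h_1=0$.

Choose a smooth function $\psi$ whose support is compact and misses (10), with

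$$\psi(Y)=-r\,\langle Y_1,\ V(Y_2/\|Y_2\|)\rangle\qquad\text{near }\mathcal Y .$$

For small $\nu>0$, the function $f^\nu=f_{\mathcal C}+\nu\psi$ lies in $\mathcal F_{\mu,L}$ and has minimizer $0$. Its SAM gradient satisfies $F^\nu=F^0+O(\nu)$ uniformly outside any ball around $0$. Consider the flow

$$\dot X=-\operatorname{diag}(1,\omega)F^\nu(X),\qquad\omega=\nu^2/(b_1b_2). \tag{11}$$

Introduce coordinates $(R,c,w)$ by $X_1=Rc$ with $\|c\|=1$, and $X_2=-\nu rw/b_1$. Let $|R-r|\le\delta$, and let $(c,w)$ lie in a small fixed neighborhood $\mathcal U$ of $\mathcal O$. Then $\psi$ vanishes near $X$, so $F^\nu(X)=M(X)X+\nu\nabla\psi(Y)$. The two rows of (11) read

$$\begin{aligned}
\dot X_1&=-M_{11}(X)Rc+\nu r\big(V(c)-w+O(\delta+\nu)\big),\\
\dot X_2&=-\omega\big(b_2rc+O(\delta+\nu)\big).
\end{aligned}$$

The first term of $\dot X_1$ is parallel to $c$, so it drops out of $\dot c=\Pi_c\dot X_1/R$. Using (7) for the radial component, we obtain

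$$\begin{aligned}
\dot R&=-\mathsf F_1(Re_1)+O(\nu),\\
\dot c&=\nu\big(V(c)-\Pi_cw+O(\delta+\nu)\big),\\
\dot w&=\nu\big(c+O(\delta+\nu)\big).
\end{aligned} \tag{12}$$

The implied constants do not depend on $\delta$ or $\nu$.

The orbit $\mathcal O$ is asymptotically stable for the system (17) of Lemma 2. So it has a compact neighborhood $\mathcal N$ whose forward orbit under (17) stays in a compact subset of $\mathcal U$, and which is mapped into $\operatorname{int}\mathcal N$ at some time $s_*>0$.

Fix $\delta$ small, and then take $\nu$ small. By (5) and (12), $R$ cannot leave $[r-\delta,r+\delta]$ and moves strictly inward at its endpoints. In the time variable $\nu s$, the last two equations of (12) are an $O(\delta+\nu)$ perturbation of (17). Gronwall's inequality on $[0,s_*]$ then shows that

$$K=\{|R-r|\le\delta,\ (c,w)\in\mathcal N\}$$

is a trap for (11), with return time $s_*/\nu$. By (7), $\|\nabla f^\nu\|=a_\star+O(\delta+\nu)>a$ on $K^+$.

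**Step 5: entering the trap.** Start (11) at $(r+1)e_1c_0^\top$. For $\nu=0$, (5) and (7) show that the solution is $R(s)e_1c_0^\top$ with $R(s)\downarrow r$. Its gradient norm is at least $a_\star$. Fix a time at which $R<r+\delta/2$.

For $\nu>0$, up to that time the solution differs from this one by $O(\nu)$, and $X_2=O(\omega)=O(\nu^2)$. So $(c,w)=(c_0,0)+O(\nu)$. Since $(c_0,0)\in\mathcal O$, for small $\nu$ the solution reaches $\operatorname{int}K$, with gradient norm above $a$ throughout.

On this path and on $K^+$, the norm $\|F^\nu\|$ is bounded by a constant $C_3$ independent of $\nu$. Fix $\nu$ so small that also $\epsilon/\omega>\max\{C_3,\epsilon\}$ and Step 2 applies.

By (7) and the choice of the support of $\psi$, the backward orbit of $(r+1)e_1c_0^\top$ is $z(s)c_0^\top$, where $z(s)$ is the backward orbit of Step 2. Let $\bar z$ be its first point with $\mathsf F_2(\bar z)=\sqrt n\,\epsilon/\omega$, and put $\bar X=\bar zc_0^\top$.

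Because $c_0=\mathbf 1/\sqrt n$, every entry in the second row of $F^\nu(\bar X)$ equals $\epsilon/\omega$. In absolute value, those entries are at most $\epsilon/\omega$ along the path from $\bar X$ into $K$, and strictly smaller on $K^+$. The gradient norm exceeds $a$ on both sets.

**Step 6: making AMSGrad produce the preconditioner.** For an integer $N$, define the linear isometry

$$\mathcal EX=\big(X_1/\sqrt N,\ \dots,\ X_1/\sqrt N,\ X_2\big)\in\mathbb R^{(N+1)n},$$

with $N$ copies of the first row. Write $x=\mathcal EX+x^\perp$, where $x^\perp$ is orthogonal to the range of $\mathcal E$. Define

$$f(x)=f^\nu(X)+\tfrac{\mu_0}2\|x^\perp\|^2\in\mathcal F_{\mu,L},\qquad\bar x=\mathcal E\bar X .$$

Then $F(\mathcal EX)=\mathcal EF^\nu(X)$. Choose $N$ so large that the first $Nn$ entries of this vector are below $\epsilon$ in absolute value, both on the path from $\bar X$ into $K$ and on $K^+$.

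The weights $\sigma_j$ of Lemma 3 now equal $\epsilon$ on the first $Nn$ coordinates and $\epsilon/\omega$ on the last $n$. On the range of $\mathcal E$, the flow of that lemma is therefore (11), up to a constant change of time. Off the range,

$$\dot x^\perp=-\frac{\mu_0}\epsilon\Big(1+\frac{\mu_0}{\|\nabla f(x)\|}\Big)x^\perp,$$

and the equation for $X$ changes by $O(\|x^\perp\|^2)$. Hence $\{\mathcal EX+x^\perp:X\in K,\ \|x^\perp\|\le\delta'\}$ is a trap for small $\delta'>0$, and all the strict inequalities above persist on its forward orbit. Lemma 3, applied with $U=\{\|\nabla f\|>a\}$, completes the proof. ∎

### B. Proof of Theorem 2

Take $x^*=0$ and $f^*=0$. We first show by induction that $f(x_t)\le H$ for all $t$. Suppose this holds up to time $t$. For $i\le t$ we then have

$$\|g_i\|,\|m_i\|\le G,\qquad 1/G\le\eta_{i,j}\le1/\epsilon,\qquad \|x_{i+1}-x_i\|\le\gamma G/\epsilon\le(1-\beta_1)\rho .$$

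The vector $m_t/(1-\beta_1^{t+1})$ is a weighted mean of $g_0,\dots,g_t$ with mean lag at most $\beta_1/(1-\beta_1)$. Since $\|g_i-\nabla f(x_i)\|\le L\rho$, it equals $\nabla f(x_t)+e$ for some $e$ with $\|e\|\le2L\rho$.

Put $\gamma'=\gamma(1-\beta_1^{t+1})$, which is at most $\epsilon/L$. Smoothness and $\|\nabla f\|^2\ge2\mu f$ give

$$\begin{aligned}
f(x_{t+1})&\le f(x_t)-\frac{\gamma'}2\|\nabla f(x_t)\|_{\eta_t}^2+\frac{\gamma'}2\|e\|_{\eta_t}^2\\
&\le\Big(1-\frac{\gamma'\mu}G\Big)f(x_t)+\frac{2\gamma'L^2\rho^2}\epsilon\le H .
\end{aligned}$$

This closes the induction and shows that $\|x_t\|\le\bar R$.

Next, the update rule gives

$$2\gamma\langle m_t,x_t\rangle=\|x_t\|_{1/\eta_t}^2-\|x_{t+1}\|_{1/\eta_t}^2+\gamma^2\|m_t\|_{\eta_t}^2 .$$

The entries of $1/\eta_t$ are nondecreasing and at most $G$. Summing over $t$ yields

$$\sum_{t<T}\langle m_t,x_t\rangle\le\frac{dG\bar R^2}{2\gamma}+\frac{T\gamma G^2}{2\epsilon}.$$

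Moreover, $g_t=m_t+\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$, and summation by parts gives

$$\sum_{t<T}\langle m_t-m_{t-1},x_t\rangle=\langle m_{T-1},x_{T-1}\rangle+\gamma\sum_{t<T-1}\|m_t\|^2_{\eta_t}\le G\bar R+\frac{T\gamma G^2}\epsilon .$$

These two bounds prove (4). Averaging the inequalities of Lemma 1 and applying (4) gives (2) and (3). ∎

### C. Technical Lemmas

**Lemma 1 (Three-point inequality).** Let $f\in\mathcal F_{\mu,L}$ and $a=\|\nabla f(x)\|$. Then

$$L\langle F(x),x-x^*\rangle\ge\tfrac1{16}(a^2-73a_\star^2). \tag{13}$$

If $a_\star>0$, there is $\lambda_\star\ge a_\star$, depending only on $\mu$, $L$ and $\rho$, such that

$$L\langle F(x),x-x^*\rangle\ge\lambda_\star(a-a_\star). \tag{14}$$

*Proof.* Take $L=\rho=1$ and $x^*=0$. The case $x=0$ is trivial. Otherwise write $g=\nabla f(x)=au$, $y=x+u$ and $h=\nabla f(y)$.

The function $\bar f=f-\frac\mu2\|\cdot\|^2$ is convex and $(1-\mu)$-smooth. So for all $z,z'$ (see [13]),

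$$\bar f(z')\ge\bar f(z)+\langle\nabla\bar f(z),z'-z\rangle+\frac{\|\nabla\bar f(z')-\nabla\bar f(z)\|^2}{2(1-\mu)} .$$

Put $\Delta=h-(a+\tau^2)u$ and $D=1-\tau^2-a$. Summing this inequality around the cycles $0\to x\to0$ and $0\to x\to y\to0$ gives

$$I_1:=\langle g-\tau^2x,\ x-g\rangle\ge0,\qquad I_2:=\langle\Delta,\ x+Du-\Delta\rangle+I_1\ge0 .$$

*Case $\theta\le0$.* The inequality $I_1\ge0$ implies $(1+\tau^2)\langle g,x\rangle\ge2\tau a\|x\|$. Here $2\tau/(1+\tau^2)\ge1/\sqrt2$, so the angle between $x$ and $u$ is at most $\pi/4$. The cycle $x\to y\to x$ gives the same bound for the angle between $u$ and $h-g$. Thus $\langle h,x\rangle\ge\langle g,x\rangle\ge a^2$, which proves (13).

*Case $\theta>0$.* Expanding the right side verifies, for every real $\ell$, the identity

$$\begin{aligned}
(1+2\ell\tau)\langle h,x\rangle={}&I_2+(\ell^2-1)I_1+\Big\|\Delta-\frac D2u+\ell\tau x\Big\|^2\\
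&+C(\ell)\langle u,x\rangle+\ell^2a^2-\frac{D^2}4,
\end{aligned}$$

where

$$C(\ell)=a+\tau^2+\ell\tau(1+\tau^2+a)-\ell^2(1+\tau^2)a .$$

Let $\ell(a)$ be the positive root of $C$. Since $C(1)>0$, we have $\ell(a)>1$. Dividing the equation $C=0$ by $a\ell$ shows that $\ell(a)$ is decreasing. Put $B(a)=2a\ell(a)$ and $W(a)=B^2-D^2$. The identity gives

$$\langle h,x\rangle\ge\frac{W(a)}{4(1+2\tau\ell(a))}. \tag{15}$$

Solving the quadratic, we find

$$(1+\tau^2)B=\tau(1+\tau^2+a)+\sqrt{\tau^2(1+\tau^2+3a)^2+4(1-\tau^2)a^2}.$$

So $B$ is positive, increasing and convex on $[0,\infty)$, with $B(0)=2\tau$. We also have

$$(1+\tau^2)B^2=2\tau(1+\tau^2+a)B+4a(a+\tau^2).$$

The first term on the right is convex, and $4/(1+\tau^2)>1$. Hence $W$ is convex. It is increasing because $W'(0)>0$.

At $a=a_\star$, substitution gives $C(1/\theta)=0$, and so $B=D=2(1+\tau)/(3+\tau)$. Thus $W(a)$ has the sign of $a-a_\star$. Since $\ell$ is decreasing, we may replace $\ell(a)$ in (15) by $\ell(a_\star)=1/\theta$:

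$$\langle h,x\rangle\ge\frac{\theta\,W(a)}{4(1-\tau^2)} . \tag{16}$$

The tangent line to $W$ at $a_\star$ now gives (14), with

$$\lambda_\star=\frac{\theta W'(a_\star)}{4(1-\tau^2)}\ge\frac{\theta D(a_\star)}2=a_\star .$$

It remains to prove (13). Suppose first that $a\le a_\star$. We have $W(0)=-\theta(1+2\tau-\tau^2)\ge-2\theta(1-\tau^2)$ and $\theta\le3a_\star$. So (16) gives $\langle h,x\rangle\ge-\theta^2/2\ge-\frac92a_\star^2$, which implies (13).

Now suppose that $a\ge a_\star$. Then $B-D\ge a-a_\star$. From $B\ge2a$ and $\tau<\frac12$ we get $B+D\ge B/2$ and $a+\tau B\le B$. So (15) gives

$$\langle h,x\rangle\ge\frac{a(B-D)(B+D)}{4(a+\tau B)}\ge\frac{a(a-a_\star)}8\ge\frac{a^2-a_\star^2}{16}. \qquad∎$$

**Lemma 2 (A stable cycle).** For every $\zeta\in(0,1)$ there are an integer $n$, a smooth closed curve $\Gamma$ in the unit sphere of $\mathbb R^n$ through $c_0=\mathbf 1/\sqrt n$, and a smooth tangent vector field $V$ on the sphere near $\Gamma$, with two properties.

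(a) We have $\langle c,\tilde c\rangle>-\zeta$ for all $c,\tilde c\in\Gamma$.

(b) The system

$$\dot c=V(c)-\Pi_cw,\qquad\dot w=c\qquad(\|c\|=1,\ w\in\mathbb R^n) \tag{17}$$

has an orbitally asymptotically stable periodic orbit $\mathcal O\subset\Gamma\times\mathbb R^n$ through $(c_0,0)$.

*Proof.* Take an integer $k>1/\zeta$ and identify $\mathbb R^n$ with $\mathbb C^k$, so that $n=2k$. Let $\Gamma$ be the embedded closed curve whose $j$-th coordinate is

$$\sqrt{\tfrac2k\big(1-\tfrac j{k+1}\big)}\ e^{ijs},\qquad j=1,\dots,k .$$

It lies on the unit sphere. Two of its points with parameter difference $s$ have inner product

$$\frac2k\sum_{j=1}^k\Big(1-\frac j{k+1}\Big)\cos js=\frac1k\Big(\frac1{k+1}\Big|\sum_{j=0}^ke^{ijs}\Big|^2-1\Big)\ge-\frac1k .$$

This is the positivity of the Fejér kernel, and it proves (a).

Parametrize $\Gamma$ at unit speed as $e^{sJ}c_0$. The matrix $J$ is skew-symmetric and invertible, and $e^{sJ}=I$ after one period. Choose real orthonormal coordinates in which $c_0=\mathbf 1/\sqrt n$. The vector $c_0$ has nonzero components in $2k\ge4$ distinct eigenspaces of $J$. So $c_0$, $Jc_0$ and $J^2c_0$ are linearly independent.

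Let $\pi$ be the nearest-point map onto $\Gamma$. It is smooth near $\Gamma$ and commutes with $e^{sJ}$. Define

$$V(c)=Jc+\Pi_c\big[\pi(c)+J^{-1}(\pi(c)-c_0)\big].$$

Then $c=e^{sJ}c_0$, $w=J^{-1}(c-c_0)$ is a periodic solution of (17) through $(c_0,0)$.

In the rotating variables $\bar c=e^{-sJ}c$ and $\bar w=e^{-sJ}(w+J^{-1}c_0)$, the system becomes

$$\dot{\bar c}=\Pi_{\bar c}\big[\pi(\bar c)-\bar c+J^{-1}\pi(\bar c)-\bar w\big],\qquad\dot{\bar w}=\bar c-J\bar w .$$

The periodic solution becomes the equilibrium $(c_0,J^{-1}c_0)$, where the bracket vanishes. The derivative of $\pi$ at $c_0$ is the orthogonal projection onto $Jc_0$, and $\Pi_{c_0}J^{-1}Jc_0=0$. Let $\Pi^\perp$ be the projection onto $\{c_0,Jc_0\}^\perp$. The linearization in $(\xi,\chi)\in c_0^\perp\times\mathbb R^n$ is

$$\dot\xi=-\Pi^\perp\xi-\Pi_{c_0}\chi,\qquad\dot\chi=\xi-J\chi .$$

It satisfies

$$\frac d{ds}\,\tfrac12\big(\|\xi\|^2+\|\chi\|^2\big)=-\|\Pi^\perp\xi\|^2 .$$

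So all eigenvalues have nonpositive real part, and those on the imaginary axis are semisimple.

Let $(\xi,\chi)$ be a complex eigenvector whose eigenvalue $\lambda$ lies on the imaginary axis. Then $\Pi^\perp\xi=0$, so $\xi=\alpha Jc_0$ for some scalar $\alpha$. The first equation gives $\chi=\alpha'c_0-\lambda\alpha Jc_0$ for some scalar $\alpha'$. The second becomes

$$\lambda\alpha'c_0-\lambda^2\alpha Jc_0=(\alpha-\alpha')Jc_0+\lambda\alpha J^2c_0 .$$

Linear independence forces $\lambda\alpha=\lambda\alpha'=0$ and $\alpha=\alpha'$. Hence $\lambda=0$, and this eigenvalue is simple.

The rotating frame returns to the identity after one period. So the periodic orbit has a simple Floquet multiplier $1$, and all its other multipliers lie in the open unit disc. The Andronov–Witt theorem [17] states that a periodic orbit of a smooth autonomous system with this property is orbitally asymptotically stable. ∎

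**Lemma 3 (From a flow to AdaSAM).** Let $f\in\mathcal F_{\mu,L}$ and $\bar x\ne x^*$. Put $\sigma_j=\max\{\epsilon,|F_j(\bar x)|\}$, and let $\phi_s$ be the flow of $\dot x_j=-F_j(x)/\sigma_j$ on $\mathbb R^d\setminus\{x^*\}$. Suppose that $K$ is a trap and that $\phi_{s_0}(\bar x)\in\operatorname{int}K$ for some $s_0>0$. Suppose also that, for all $j$,

$$|F_j|\le\sigma_j\ \text{ on }\Omega:=\phi_{[0,s_0]}(\bar x),\qquad|F_j|<\sigma_j\ \text{ on }K^+ .$$

Let $U$ be an open set containing $\Omega\cup K^+$, and let $\beta_1,\beta_2\in[0,1)$. Then there is $\bar\gamma>0$ such that all iterates of Algorithm 1 lie in $U$ whenever $\|x_0-\bar x\|\le\bar\gamma$ and $\sup_t\gamma_t\le\bar\gamma$.

*Proof.* Choose compact neighborhoods $U_0$ of $\Omega$ and $U_1$ of $K^+$ inside $U\setminus\{x^*\}$, with $|F_j|\le\sigma_j$ on $U_1$. The map $F$ is bounded and Lipschitz on $U_0\cup U_1$.

Below, $o(1)$ refers to $\bar\gamma\to0$ and is uniform in $t$, in $x_0$ and in the schedule. Each estimate assumes that the earlier iterates lie in $U_0\cup U_1$. The resulting error bounds keep the next iterate there, so the assumption is justified by induction.

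*Moment estimates.* Each step has length $O(\bar\gamma)$. Put $t_0=\lceil\bar\gamma^{-1/2}\rceil$. Then $x_t=\bar x+o(1)$ for $t\le t_0$, and so $v_{t_0,j}=F_j(\bar x)^2+o(1)$. For $t\ge t_0$ it follows that

$$\sqrt{\hat v_{t,j}}\ge\sigma_j-o(1),\qquad \|m_t-F(x_t)\|=O(\beta_1^{t+1}+\bar\gamma)=o(1). \tag{18}$$

*Approach to the trap.* Put $s(t)=\sum_{i<t}\gamma_i$. While $s(t)\le s_0$, let $\varrho_t=\max_{i\le t}\|x_i-\phi_{s(i)}(\bar x)\|$. The hypothesis on $\Omega$ gives

$$\sqrt{\hat v_{t,j}}\le\max\Big\{\epsilon,\ \max_{i\le t}|F_j(x_i)|\Big\}\le\sigma_j+O(\varrho_t).$$

Together with (18), this yields $\varrho_{t+1}\le\varrho_t+\gamma_t\big(O(\varrho_t)+o(1)\big)$ for $t\ge t_0$. Since $\varrho_{t_0}=o(1)$, Gronwall's inequality gives $\varrho_t=o(1)$ throughout this phase. So the last iterate of the phase lies in $K$, and at that time $\sqrt{\hat v_{t,j}}=\sigma_j+o(1)$.

*Inside the trap.* While the iterates remain in $U_1$, every new squared gradient entry is at most $\sigma_j^2$. So the estimate $\sqrt{\hat v_{t,j}}=\sigma_j+o(1)$ persists, with no growth of the error. By (18),

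$$x_{t+1,j}=x_{t,j}-\gamma_t\big(F_j(x_t)/\sigma_j+o(1)\big).$$

Start from any iterate in $K$. By Gronwall's inequality, the following iterates stay within $o(1)$ of its orbit under $\phi$ for a time $s_1$, the return time of the trap. They therefore remain in $U_1$. The compact set $\phi_{s_1}(K)$ lies in $\operatorname{int}K$, so the last iterate of this window is again in $K$. The same $\bar\gamma$ works for every window.

If $\sum_t\gamma_t<\infty$, then some phase or window is never completed, and its estimate covers all remaining iterates. ∎
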